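# Inverting the aliasing of the angular power spectrum over spheres of arbitrary dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling an isotropic random field on $\mathbb S^d$ replaces its angular power spectrum by a linear image, the aliased spectrum. We ask up to which bandwidth this map can be inverted. We consider the spherical uniform sampling, with $Q$ Gauss–Gegenbauer nodes in each polar angle and $2M$ longitudes, hence $N=2MQ^{d-1}$ points. For fixed $d\ge2$ and large $Q$, the largest identifiable bandwidth is $(M+1)(Q/2)^{2d-2}(1+O(1/Q))$, uniformly in $M$. On $\mathbb S^2$ we compute it exactly for all $Q\geq16$ and all $M$. For $M=Q$ it has order $N^{2-1/d}$, whereas the alias-free bandwidth has order $N^{1/d}$. The proof shows that Galois groups of Gegenbauer polynomials, recently determined by Nguyen-Dang, act independently on the different angular coordinates. We also prove that recovery of the covariance function is uniformly stable up to a small multiple of $N$, and that at bandwidth $L$ errors can be amplified exponentially in $L/N$. Finally, on $\mathbb S^2$ with $M=Q$, the inverse of the aliasing map has norm of exact order $L/Q$ for $Q\le L\le cN$.

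## 1. Introduction

### 1.1. Overview

Let $T$ be an isotropic random field on $\mathbb S^d$ with angular power spectrum $\{C_\ell\}$. If its harmonic coefficients are computed by a cubature formula, their average variances are no longer the $C_\ell$, but the mixtures
$$\tilde C_\ell=\sum_{\ell'\ge0}\Lambda_\ell(\ell')\,C_{\ell'}.$$
Li and North [LN97] described the *aliasing matrix* $\Lambda$ for the Gauss–Legendre grid on $\mathbb S^2$. Durastanti and Patschkowski [DP19, Theorem 3] did so in every dimension, for the spherical uniform sampling. They also proved that aliasing disappears when the bandwidth $L$ is smaller than both $Q$ and $M$ [DP19, Theorem 4]. This analysis has since been extended to spin fields [Dur24] and to needlets [DM26]. These works locate the aliases, estimate the resulting bias, and give conditions under which it vanishes.

A mixture can, however, be invertible without being trivial. We therefore ask: *what is the rank of $\Lambda$, and how far beyond the alias-free range can $\Lambda$ be inverted stably?* For equispaced points on a circle nothing is gained, since frequencies above the Nyquist frequency fold exactly onto lower ones. On spheres there are three separate scales. For $M=Q$ large, they are as follows.

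| Property | Order of the bandwidth | Reference |
|---|---|---|
| absence of aliasing | $N^{1/d}$ | [DP19] |
| stable recovery of the covariance | $N$ | Theorem 4 |
| identifiability of the spectrum | $N^{2-1/d}$ | Theorems 1–3 |

That second-order information can survive undersampling is a familiar principle on the line, for random sampling times [SS60] and for sparse rulers [RATL16]. Here it occurs for the standard grid itself.

The first step is elementary, and close to the use of distance distributions in [DGS77]: the rank of $\Lambda$ is the number of distinct distances in the grid. The difficulty is to count these distances, that is, to exclude accidental equalities between polynomial expressions in roots of unity and in the zeros of $d-1$ Gegenbauer polynomials.

We do this by Galois theory. Deng [Den26] proved Stieltjes' irreducibility conjecture for Legendre polynomials. Nguyen-Dang [ND26], continuing the work of Cullinan and Hajir [CH14], then determined their Galois groups, as well as those of Gegenbauer polynomials of half-odd parameter and large degree. Theorems 2 and 3 use this result of the preprint [ND26], which is stated in Section 2.2. That paper also uses ramification to separate the splitting fields from any *fixed* number field. We need to separate them from one another, although they ramify at the same primes, and we do so by comparing the lengths of inertia cycles. The coordinates with integer parameter may have abelian Galois groups. They alternate with the others, and this turns out to be enough.

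The stability results are analytic and do not depend on [ND26]. They apply classical polynomial arguments (see [EZ64, MT00]) to new estimates on the distances of the grid, at scales far below its mesh size.

### 1.2. Some applications and further research

With $M=Q$, removing the aliases at bandwidth $L$ takes about $2L^d$ points. By our results, $O(L)$ points determine the covariance function stably, and $O(L^{d/(2d-1)})$ points identify it. Throughout the identifiable range, applying the inverse of $\Lambda$ to the empirical aliased spectrum gives an exactly unbiased estimator of the spectrum. On $\mathbb S^2$, Theorem 5 gives the sharp order of the error amplification caused by this correction. These statements concern second moments, and we make no claim of consistency from a single realization.

We leave open the case of unequal numbers of polar nodes, and the analogue of Theorem 5 for $d\ge3$.

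### 1.3. Organization of the paper

Section 2 recalls the background. Section 3 introduces the sampling and states five auxiliary results. The rank of the aliasing matrix is computed in Section 4, and stability is studied in Section 5. Section 6 gives an example, and Section 7 contains the proofs.

## 2. Preliminaries

The dimension $d\ge2$ is fixed. Positive constants $c$, the constants implicit in $O$, $\lesssim$ and $\asymp$, and the meaning of "$Q$ large" depend only on $d$.

### 2.1. Harmonic analysis and spherical random fields

Let $\{Y_{\ell,\mathbf m}\}$ be an orthonormal basis of spherical harmonics, with $\Xi_\ell$ elements of degree $\ell$. Let $G_\ell$ be the Gegenbauer polynomial $C_\ell^{((d-1)/2)}$, normalized by $G_\ell(1)=1$. Denote by $\nu$ the law of the inner product of two independent uniform points of $\mathbb S^d$. Then
$$\sum_{\mathbf m}Y_{\ell,\mathbf m}(x)\overline{Y_{\ell,\mathbf m}(x')}=\frac{\Xi_\ell}{|\mathbb S^d|}G_\ell(\langle x,x'\rangle),\qquad \int G_\ell G_{\ell'}\,d\nu=\frac{\delta_{\ell\ell'}}{\Xi_\ell}.\tag{1}$$
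A centered isotropic field with spectrum $\{C_\ell\}$ has covariance $\Upsilon(\langle x,x'\rangle)$, where
$$\Upsilon=|\mathbb S^d|^{-1}\sum_\ell \Xi_\ell C_\ell G_\ell.$$
It has *bandwidth* $L$ if $C_\ell=0$ for $\ell>L$. Every nonnegative vector $(C_0,\dots,C_L)$ is the spectrum of a Gaussian field.

### 2.2. Zeros of Gegenbauer polynomials

For $k=1,\dots,d-1$, the *nodes of level $k$* are the angles $\theta_1<\dots<\theta_Q$ in $(0,\pi)$ with $C_Q^{(k/2)}(\cos\theta_a)=0$. They are symmetric about $\pi/2$. Their Gauss weights $\omega_a$ are normalized to have sum one. With the level understood, we write
$$q=\lfloor Q/2\rfloor,\qquad t_a=\cos\theta_a,\qquad s_a=\sin\theta_a.$$
Thus $t_1,\dots,t_q$ are the positive zeros. Setting $\theta_0=0$ and $\theta_{Q+1}=\pi$, one has (see [MT10])
$$\theta_{a+1}-\theta_a\asymp Q^{-1},\qquad 0\le a\le Q.\tag{2}$$
At level $1$, which is the Legendre case, we also use
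$$\omega_a\asymp \frac{s_a}{Q},\qquad \theta_a=\frac{(4a-1)\pi}{4Q+2}+O(Q^{-2}).\tag{3}$$
The first estimate holds for all $a$ [Sze75, Section 15.3]. The second is uniform for $a/Q$ in a fixed compact subset of $(0,1)$ [AS64, Section 22.16].

**Theorem A** ([ND26, Theorem 1.2 and Corollary 1.7]). *Let $k$ be odd. For $Q$ sufficiently large in terms of $k$, the group $\mathrm{Gal}(\overline{\mathbb Q}/\mathbb Q)$ acts on the numbers $t_1^2,\dots,t_q^2$ of level $k$ as the full symmetric group. For $k=1$ this holds for every $Q\ge2$.*

## 3. The spherical uniform sampling and its distances

### 3.1. The sampling scheme

**Condition 1** (Spherical uniform sampling). Let $\mathcal X_0\subset\mathbb S^1$ consist of $2M$ equispaced points, each of weight $1/(2M)$. For $k=1,\dots,d-1$, use the nodes of level $k$ to define
$$\mathcal X_k=\{(t_a,s_ay):1\le a\le Q,\ y\in\mathcal X_{k-1}\}\subset\mathbb S^{k+1}.$$
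The weight of $(t_a,s_ay)$ is $\omega_a$ times that of $y$. The field is observed on $\mathcal X=\mathcal X_{d-1}$, which has $N=2MQ^{d-1}$ points, with weights $w_x$.

This is [DP19, Condition 2] with $Q_0=\dots=Q_{d-2}=Q$. Level $k$ corresponds to the coordinate $\vartheta^{(d-k)}$ there. Condition 1 is assumed from now on.

Draw $x,x'$ independently from $\mathcal X$ according to the weights. Let $\gamma$ be their geodesic distance, and put $X=\sin(\gamma/2)$. Let $\mu$ be the law of $\cos\gamma$, let $U$ be its support, and set
$$D=|U|.$$
Thus $D$ is the number of distinct distances in $\mathcal X$, zero included. The measure $\mu$ is symmetric, since $x\mapsto-x$ preserves the weighted grid.

The set $U_k$ of inner products in $\mathcal X_k$ is also symmetric, and
$$U_0=\{\cos(\pi j/M):0\le j\le M\},\qquad U_k=\{t_at_b+s_as_bu:\ 1\le a,b\le Q,\ u\in U_{k-1}\}.\tag{4}$$
If $u=\cos\psi$, the corresponding distance $\gamma$ in $\mathcal X_k$ satisfies
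$$\sin^2\frac\gamma2=\sin^2\frac{\theta_a-\theta_b}2+s_as_b\sin^2\frac\psi2.\tag{5}$$

### 3.2. Arithmetic properties

Let $\mathbb K_k$ be the field generated by all roots of unity and by the sines and cosines of the nodes of all levels other than $k$.

**Lemma 1.** *Let $k\le d-1$ be odd and let $Q$ be large; if $d=2$, it suffices that $Q\ge16$. Then the group induced by $\mathrm{Gal}(\overline{\mathbb Q}/\mathbb K_k)$ on the numbers $t_1^2,\dots,t_q^2$ of level $k$ contains the alternating group.*

**Lemma 2.** *Under the same assumptions, let $J\subset\{1,\dots,q\}$ have at most four elements. Then the following numbers of level $k$ are linearly independent over $\mathbb K_k$:*
$$1;\qquad t_a^2,\ s_a\quad(a\in J);\qquad t_at_b,\ s_as_b\quad(a,b\in J,\ a<b).$$

### 3.3. Metric properties

The next lemma says that the first gap in the set of distances is, up to a constant, the largest one.

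**Lemma 3.** *Let $Q$ be large and $M\geq1$. Every positive distance in $\mathcal X$ is $\gtrsim1/N$, and every point of $[0,\pi]$ lies within $O(1/N)$ of a distance in $\mathcal X$.*

The first gap allows a polynomial to be small on $U$ and large elsewhere.

**Lemma 4.** *Let $Q$ be large, $M\ge1$, $L\ge3$ and $n=\lfloor L/3\rfloor$. There is a polynomial $f$ of degree at most $L$ such that $f(1)=0$ and*
$$|f(\cos\gamma)|\le\min\{1,(n\sin(\gamma/2))^{-2}\}\quad\text{if }\cos\gamma\in U,$$
$$f(\cos\gamma)\gtrsim e^{cL/N}\quad\text{if }\ \frac{\pi}{2n}\le\gamma\le\frac\pi n.$$

On $\mathbb S^2$ we also need the mass that the distances carry.

**Lemma 5.** *Let $d=2$ and let $M=Q$ be large.*

(a) *For all $r>0$, we have $\mathbb P(0<X\le r)\lesssim Qr^3$.*

(b) *There is an absolute constant $A$ such that $\mathbb P(|X-r|<\eta)\gtrsim Qr\eta^2$ whenever $AQ^{-2}\le\eta\le Q^{-1}$ and $2\eta\le r\le2^{-1/2}$.*

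## 4. The rank of the aliasing matrix

### 4.1. Rank and identifiability

Following [DP19], the aliased coefficients and the aliasing function are
$$\tilde a_{\ell,\mathbf m}=|\mathbb S^d|\sum_{x\in\mathcal X}w_xT(x)\overline{Y_{\ell,\mathbf m}(x)},\qquad \tau(\ell,\mathbf m;\ell',\mathbf m')=|\mathbb S^d|\sum_{x\in\mathcal X}w_xY_{\ell',\mathbf m'}(x)\overline{Y_{\ell,\mathbf m}(x)}.$$
The aliased spectrum is $\tilde C_\ell=\Xi_\ell^{-1}\sum_{\mathbf m}\operatorname{Var}(\tilde a_{\ell,\mathbf m})$. It equals $\sum_{\ell'}\Lambda_\ell(\ell')C_{\ell'}$, where
$$\Lambda_\ell(\ell')=\frac1{\Xi_\ell}\sum_{\mathbf m,\mathbf m'}|\tau(\ell,\mathbf m;\ell',\mathbf m')|^2.$$
Write $\Lambda^{[L]}=(\Lambda_\ell(\ell'))_{0\le\ell,\ell'\le L}$. This is the identity matrix when $L<\min(Q,M)$.

**Theorem 1.** *The rank of $\Lambda^{[L]}$ is $\min(L+1,D)$. If $L<D$, a spectrum of bandwidth $L$ is therefore determined by $\tilde C_0,\dots,\tilde C_L$. If $L\ge D$, there are two isotropic Gaussian fields of bandwidth $L$ with different spectra whose samples on $\mathcal X$ have the same law.*

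Hence $D-1$ is the largest identifiable bandwidth, whatever method is used.

### 4.2. The value of the rank

**Theorem 2.** *For $Q$ large and every $M\ge1$,*
$$(M+1)\big(q(q-1)\big)^{d-1}\le D\le(M+1)\left\lfloor\frac{(Q+1)^2}4\right\rfloor^{d-1}.$$
*In particular, uniformly in $M$,*
$$D=(M+1)\left(\frac Q2\right)^{2d-2}\big(1+O(Q^{-1})\big).$$

**Remark 1.** The upper bound accounts only for the evident symmetries of (4). The theorem says that all other coincidences together remove a proportion $O(1/Q)$ of the possible distances. No arithmetic condition on $Q$ or $M$ is needed.

**Theorem 3.** *Let $d=2$, $Q\ge16$ and $M\ge1$. Then*
$$D=\begin{cases}q(q+1)M+q^2-q+2,&Q=2q,\\ (q+1)^2M+q^2+1,&Q=2q+1,\ M\text{ odd},\\ (q+1)^2M+q^2-q+1,&Q=2q+1,\ M\text{ even}.\end{cases}$$

## 5. Stability for band-limited random fields

Let $\kappa_L\in[1,\infty]$ be the least constant such that
$$\max_{[-1,1]}|\Upsilon-\Upsilon'|\le\kappa_L\max_U|\Upsilon-\Upsilon'|$$
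for all covariance functions $\Upsilon,\Upsilon'$ of bandwidth $L$. It measures how errors in the covariance matrix of the sample propagate to the whole sphere. The differences $\Upsilon-\Upsilon'$ are exactly the real polynomials of degree at most $L$.

**Theorem 4.** *There are $c_1,c_2>0$ such that, for $Q$ large and every $M\ge1$,*
$$\kappa_L\le2\quad\text{for }L\le c_1N,\qquad\qquad\kappa_L\gtrsim e^{c_2L/N}\quad\text{for all }L.$$

The matrix $\Lambda^{[L]}$ is self-adjoint and nonnegative for the norm $\|C\|^2=\sum_\ell\Xi_\ell C_\ell^2$; see (6) below. Let $\lambda_L$ be its smallest eigenvalue. For $L<D$, its inverse has norm $1/\lambda_L$.

**Theorem 5.** *Let $d=2$ and let $M=Q$ be large. There are absolute constants $c_3,c_4>0$ such that*
$$\lambda_L\asymp\frac QL\quad\text{for }Q\le L\le c_3N,\qquad\qquad\lambda_L\lesssim\frac QL\,e^{-c_4L/N}\quad\text{for all }L\ge Q.$$

**Remark 2.** In particular, on $\mathbb S^2$ the spectrum can be recovered up to any fixed multiple of the Nyquist degree $Q$ by a linear map whose norm stays bounded as $Q\to\infty$.

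## 6. An example

Take the Gaussian grid on $\mathbb S^2$ with $64$ latitudes and $128$ longitudes, so that $Q=M=64$ and $N=8192$. Spectra of bandwidth $63$ are free of aliases. Theorem 3 gives
$$D=32\cdot33\cdot64+32\cdot31+2=68578.$$
Spectra of bandwidth $68577$ are therefore identifiable, and those of bandwidth $68578$ are not.

Some restriction on $Q$ is necessary in Theorem 3. For $Q=M=2$ the grid is the set of vertices of a cube, so $D=4$, while the formula would give $6$.

## 7. Proofs

### 7.1. Proofs of the main results

**Proof of Theorem 1.** Expanding $|\tau|^2$ and applying the addition formula in (1) twice gives
$$\Lambda_\ell(\ell')=\Xi_{\ell'}\int G_\ell G_{\ell'}\,d\mu.\tag{6}$$
Up to a positive diagonal factor, $\Lambda^{[L]}$ is thus the Gram matrix of $G_0,\dots,G_L$ in $L^2(\mu)$. Since $\mu$ has $D$ atoms, its rank is $\min(L+1,D)$.

If $L\ge D$, expand
$$\prod_{u\in U}(t-u)=\sum_{\ell\le D}b_\ell\,\Xi_\ell G_\ell(t).$$
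The positive and negative parts of $(b_\ell)$ are different spectra, and their covariance functions agree on $U$. The corresponding Gaussian samples have the same law. ∎

**Proof of Theorem 2.** A pair of nodes $(\theta,\theta')$ of level $k$ defines the increasing affine map
$$g(u)=\cos\theta\cos\theta'+u\sin\theta\sin\theta'.$$
Since $g(\pm1)=\cos(\theta\mp\theta')$, the map determines the pair exactly up to interchange and up to the reflection $(\theta,\theta')\mapsto(\pi-\theta,\pi-\theta')$. Counting orbits gives $\lfloor(Q+1)^2/4\rfloor$ maps at each level. By (4), $U$ consists of the numbers $g_{d-1}\circ\dots\circ g_1(u)$, where $g_k$ has level $k$ and $u\in U_0$. This proves the upper bound.

Call $g$ *regular* if
$$g(u)=\varepsilon t_at_b+s_as_bu,\qquad 1\le a<b\le q,\quad\varepsilon=\pm1.$$
Each level has $q(q-1)$ regular maps. Let $(\mathrm I_k)$ be the assertion that
$$(g_k,\dots,g_1,u)\longmapsto g_k\circ\dots\circ g_1(u)$$
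is injective on strings of regular maps with $u\in U_0$. The assertion $(\mathrm I_0)$ is trivial, and $(\mathrm I_{d-1})$ gives the lower bound.

Let $k$ be odd. Suppose that $\alpha,\alpha',\beta,\beta',v,v'$ are real elements of $\mathbb K_k$, with $\beta,\beta'>0$, and that two regular maps of level $k$ satisfy
$$\alpha+\beta(\varepsilon t_at_b+s_as_bv)=\alpha'+\beta'(\varepsilon't_{a'}t_{b'}+s_{a'}s_{b'}v').\tag{7}$$
The coefficient $\beta\varepsilon$ is nonzero, so Lemma 2 forces $(a,b)=(a',b')$. It then gives $\alpha=\alpha'$, $\beta\varepsilon=\beta'\varepsilon'$ and $\beta v=\beta'v'$. By positivity, $\beta=\beta'$, $\varepsilon=\varepsilon'$ and $v=v'$.

Now $U_{k-1}\subset\mathbb K_k$. Taking $\alpha=\alpha'=0$ and $\beta=\beta'=1$ in (7) shows that $(\mathrm I_{k-1})$ implies $(\mathrm I_k)$. If $k+1\le d-1$, the coefficients of the maps of level $k+1$ also lie in $\mathbb K_k$. Taking them as $(\alpha,\beta)$ and $(\alpha',\beta')$ shows that $(\mathrm I_{k-1})$ implies $(\mathrm I_{k+1})$. Induction over odd $k$ yields $(\mathrm I_{d-1})$. ∎

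**Proof of Theorem 3.** By (4) and the symmetry of $U_0$, the set $U$ is the union of the following families. Here $u\in U_0$, and the indices lie in $\{1,\dots,q\}$.

1. The numbers $\pm t_at_b+us_as_b$, with $a<b$.
2. The numbers $\pm\big(u+(1-u)t_a^2\big)$, with $u\ne1$.
3. For odd $Q$ only, the numbers $us_a$, with $u\ne0$.
4. The numbers $\pm1$ if $Q$ is even, and all of $U_0$ if $Q$ is odd.

An equality between two entries involves at most four indices. By Lemma 2 we may compare coefficients, and so all entries are distinct. In the second family this uses $1-u>0$, so that the coefficient of $t_a^2$ determines both the sign and $u$.

The first two families have $q(q-1)(M+1)$ and $2qM$ elements. For even $Q$ there are two more. For odd $Q$, the third family has $q(M+1)$ elements if $M$ is odd and $qM$ if $M$ is even, and the fourth has $M+1$. Summing gives the formulas. ∎

**Proof of Theorem 4.** Let $f$ be a polynomial of degree at most $L$, and put $F(\gamma)=f(\cos\gamma)$. Bernstein's inequality $\|F'\|_\infty\le L\|F\|_\infty$ and Lemma 3 give
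$$\|F\|_\infty\le\max_U|f|+O(L/N)\,\|F\|_\infty.$$
This proves the first claim. The second follows from Lemma 4 if $L\ge3$, and from $\kappa_L\ge1$ otherwise. ∎

**Proof of Theorem 5.** Associate with a real vector $C$ the polynomial $f=\sum_{\ell\le L}\Xi_\ell C_\ell G_\ell$. By (1) and (6),
$$\lambda_L=\min_{f\ne0,\ \deg f\le L}\frac{\int f^2\,d\mu}{\int f^2\,d\nu}.$$
We regard $\mu$ and $\nu$ as measures in the variable $\gamma$, so that $d\nu=\frac12\sin\gamma\,d\gamma$.

*Part 1: the upper bound.* Take $f$ and $n$ from Lemma 4. Then $\int f^2d\nu\gtrsim n^{-2}e^{2cL/N}$. Since $f(1)=0$, Lemma 5(a) and a dyadic decomposition give
$$\int f^2d\mu\lesssim\sum_{j\ge0}2^{-4j}\,\mathbb P(0<X\le2^j/n)\lesssim Qn^{-3}.$$
Hence $\lambda_L\lesssim(Q/L)e^{-2cL/N}$.

*Part 2: the lower bound.* Let $F(\gamma)=f(\cos\gamma)$, with $\deg f\le L$. Divide $[0,\pi]$ into $20L$ intervals $I$ of length $h=\pi/(20L)$. Let $I^*$ be the closed middle half of $I$, and let $\xi_I$ minimize $|F|$ on $I^*$.

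If $\gamma\in I$ and $\psi$ lies between $\gamma$ and $\xi_I$, then $\sin\gamma\le4\sin\psi$. The Cauchy–Schwarz inequality therefore gives
$$|F(\gamma)-F(\xi_I)|^2\sin\gamma\le4h\int_IF'(\psi)^2\sin\psi\,d\psi,$$
and so
$$\int_IF^2d\nu\le2F(\xi_I)^2\nu(I)+8h^2\int_I(F')^2d\nu.$$
Expansion in Legendre polynomials shows that $\int(F')^2d\nu\le L(L+1)\int F^2d\nu$. Since $8h^2L(L+1)<1/2$, summing over $I$ yields
$$\int F^2d\nu\le4\sum_IF(\xi_I)^2\nu(I).\tag{8}$$

Suppose that $I\subset[0,\pi/2]$ has center $\gamma_0$, and put $r=\sin(\gamma_0/2)$ and $\eta=h/12$. The derivative of $\sin(\gamma/2)$ exceeds $1/3$ on $[0,\pi/2]$. Hence $r\ge2\eta$, and $|X-r|<\eta$ implies $\gamma\in I^*$. If $Q\le L\le c_3N$ with $c_3$ small, Lemma 5(b) applies and gives
$$\mu(I^*)\gtrsim Qrh^2\gtrsim\frac QL\,\nu(I).$$
By symmetry, this also holds for $I\subset[\pi/2,\pi]$. Using (8),
$$\int F^2d\mu\ge\sum_IF(\xi_I)^2\mu(I^*)\gtrsim\frac QL\int F^2d\nu.\qquad∎$$

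### 7.2. Proofs of the auxiliary results

**Proof of Lemma 1.** Let $H\subset\mathrm{Gal}(\overline{\mathbb Q}/\mathbb Q)$ be the subgroup fixing the sines and cosines of the nodes of all levels other than $k$. These numbers generate a Galois extension of $\mathbb Q$, so $H$ is normal.

It suffices to show that $H$ moves some $t_a^2$ of level $k$. Indeed, by Theorem A the group induced by $H$ is then a nontrivial normal subgroup of the symmetric group. As $q\ge5$, it contains the alternating group, which is perfect. The commutators of $H$ fix all roots of unity, hence fix $\mathbb K_k$, and they generate a group inducing all even permutations.

If $d=2$, then $H$ is the whole Galois group and we are done. In general, for $Q$ large, the prime number theorem provides a prime $p$ with $Q+d<p<3Q/2$. Fix an embedding $\overline{\mathbb Q}\subset\overline{\mathbb Q}_p$.

*Part 1: inertia at one level.* This part follows the method of [CH14] and [ND26, Section 5]. For a level $j$, write
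$$P(t)=C_Q^{(j/2)}(t)=(2t)^QF_j\Big(\frac1{4t^2}\Big),\qquad F_j(y)=\sum_{i=0}^q\frac{(-1)^i\,(j/2)_{Q-i}}{i!\,(Q-2i)!}\,y^i,$$
where $(\cdot)_n$ is the rising factorial. The coefficients are $p$-integral, and the roots of $F_j$ are the numbers $1/(4t_a^2)$, $a\le q$.

The reduction of $P$ modulo $p$ has only simple roots. To see this, note that $P(\pm1)=(\pm1)^Q(j)_Q/Q!$ is a $p$-adic unit. Thus the reduction is nonzero and does not vanish at $\pm1$. At a root of multiplicity $r\ge2$, the lowest-order term of the differential equation
$$(1-t^2)P''-(j+1)tP'+Q(Q+j)P=0$$
would give $r(r-1)\equiv0\pmod p$. This is impossible, since $r\le Q<p$. Consequently, the nonzero roots of the reduction of $F_j$ are simple.

If $j$ is even, all coefficients of $F_j$ are units. By Hensel's lemma, $F_j$ splits over the maximal unramified extension $\mathbb Q_p^{\rm nr}$.

If $j$ is odd, put
$$e_j=Q-\frac{p-j}2,\qquad\text{so that}\qquad Q/4<e_j\le q.$$
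All factors of
$$2^{Q-i}(j/2)_{Q-i}=j(j+2)\cdots(j+2Q-2i-2)$$
are smaller than $2p$, and $p$ occurs among them exactly when $i<e_j$. The coefficient of $y^i$ in $F_j$ therefore has valuation $1$ for $i<e_j$, and valuation $0$ otherwise. By Hensel's lemma, $F_j$ is the product of an Eisenstein polynomial of degree $e_j$ and a polynomial that splits over $\mathbb Q_p^{\rm nr}$. Since $p\nmid e_j$, a root of the Eisenstein factor generates the unique extension of $\mathbb Q_p^{\rm nr}$ of degree $e_j$, which is cyclic.

Let $\sigma$ be an element of the inertia group lifting a topological generator of its tame quotient. Then $\sigma$ fixes every $t_a^2$ at the even levels. At each odd level $j$, it permutes the $t_a^2$ by a single cycle of length $e_j$.

*Part 2: separating the levels.* Let $E$ be the product of the $e_j$ over the odd levels $j\ne k$, with $E=1$ if there are none. At every level other than $k$, the element $\sigma^E$ fixes $t_a^2$ and $s_a^2$, so it changes $t_a$ and $s_a$ at most by signs. Hence $\sigma^{2E}\in H$.

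On the other hand, $e_j-e_k=(j-k)/2$, so
$$2E\equiv2\prod_{j\text{ odd},\ j\ne k}\frac{j-k}2\pmod{e_k}.$$
The right-hand side is a nonzero integer bounded in terms of $d$, while $e_k>Q/4$. For $Q$ large, $e_k$ does not divide $2E$. Thus $\sigma^{2E}$ moves some $t_a^2$ of level $k$. ∎

**Proof of Lemma 2.** We may assume that $q\ge8$. Put $z_a=t_a+\mathrm is_a$. Fix $a\in J$, and let $J'=J\setminus\{a\}$.

By Lemma 1, the automorphisms over $\mathbb K_k(t_b^2:b\in J')$ induce all even permutations of the remaining $q-|J'|\ge5$ squares. The field $\mathbb K_k(z_b:b\in J')$ is obtained from this one by successively adjoining the square roots $t_b$ and $s_b$. An alternating group has no subgroup of index two, so all those even permutations are still induced over the larger field. Hence $t_a^2$, and therefore $z_a$, has degree at least $5$ over $\mathbb K_k(z_b:b\in J')$.

Applying this to one variable at a time shows that the monomials $\prod_{a\in J}z_a^{n_a}$, with $|n_a|\le2$, are linearly independent over $\mathbb K_k$. A linear relation among the numbers in the statement would thus hold identically among the functions
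$$1,\quad\cos^2x_a,\quad\sin x_a,\quad\cos x_a\cos x_b,\quad\sin x_a\sin x_b$$
of independent variables $x_a$. These functions are linearly independent. ∎

**Proof of Lemma 3.** Let $\delta_k\le1$ be the least positive value of $\sin(\gamma/2)$ over distances $\gamma$ in $\mathcal X_k$. Then $\delta_0\ge1/M$. Treating the cases $a\ne b$ and $a=b$ in (5) and using (2), we get $\delta_k\gtrsim\delta_{k-1}/Q$. This proves the first claim.

Let $R_k$ be the least number such that every point of $[0,\pi]$ is within $R_k$ of a distance in $\mathcal X_k$. Then $R_0=\pi/(2M)$, and it suffices to show that $R_k\lesssim R_{k-1}/Q$. By symmetry, we need only approximate points $\gamma\le\pi/2$.

Let $h\asymp1/Q$ be the largest spacing in (2) at level $k$, and choose a node $\theta'\in[h,2h]$. If $\gamma\le2\theta'$, put $\theta=\theta'$. Otherwise choose a node $\theta\in[\gamma-h,\gamma]$. In both cases, for $Q$ large,
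$$0\le\theta-\theta'\le\gamma\le\theta+\theta'\le\pi.$$
The function
$$\psi\longmapsto\arccos(\cos\theta\cos\theta'+\sin\theta\sin\theta'\cos\psi)$$
maps $[0,\pi]$ onto $[\theta-\theta',\theta+\theta']$. It is the distance on $\mathbb S^2$ from a fixed point to a point moving with speed $\sin\theta'$, so it is $2h$-Lipschitz. It also sends distances in $\mathcal X_{k-1}$ to distances in $\mathcal X_k$. Therefore $R_k\le2hR_{k-1}$. ∎

**Proof of Lemma 4.** The formula
$$\Phi(\cos\gamma)=\frac{\sin^4(n\gamma/2)}{n^2\sin^2(\gamma/2)}$$
defines a polynomial of degree $2n-1$ with $\Phi(1)=0$. It satisfies the required upper bound for every $\gamma$, and it is at least $\pi^{-2}$ for $\gamma\in[\pi/(2n),\pi/n]$.

By Lemma 3, there is $\delta\asymp1/N$, with $\delta\le1$, such that $U\setminus\{1\}\subset[-1,\cos\delta]$. If $n\delta<2\pi$, then $L/N$ is bounded and we take $f=\Phi$. Otherwise take
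$$f(u)=\Phi(u)\,\mathsf T_n(y(u)),\qquad y(u)=1+\frac{2(u-\cos\delta)}{1+\cos\delta},$$
where $\mathsf T_n$ is the Chebyshev polynomial. Since $y$ maps $[-1,\cos\delta]$ onto $[-1,1]$, we have $|f|\le\Phi$ on $U$. For $\gamma\le\pi/n\le\delta/2$, the number $y=y(\cos\gamma)$ satisfies $y-1\gtrsim\delta^2$. Hence
$$\mathsf T_n(y)\ge\tfrac12\Big(1+\sqrt{2(y-1)}\Big)^n\ge\tfrac12e^{cn\delta}.\qquad∎$$

**Proof of Lemma 5.** Put $\zeta_j=\sin(\pi j/(2Q))$ for $0\le j\le Q$. By (5), a pair of points with colatitudes $\theta_a,\theta_b$ and longitudinal separation $\pi j/Q$ has
$$X^2=\sin^2\frac{\theta_a-\theta_b}2+s_as_b\zeta_j^2.\tag{9}$$
By (3), the triple $(a,b,j)$ has probability $\asymp s_as_bQ^{-3}$.

*Part (a).* Let $c_0>0$ be small enough that $X<c_0/Q$ forces $a=b$.

Suppose first that $r\ge c_0/Q$, and fix $x$. The points $x'$ with $X\le r$ lie on $O(Qr)$ parallels. On the parallel $\theta_b$ they lie in an arc of length $O(r)$. This arc contains $O(1+Qr/s_b)$ grid points, each of weight $O(s_bQ^{-2})$. Hence $\mathbb P(X\le r)\lesssim r^2\lesssim Qr^3$.

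If $r<c_0/Q$, then $0<X\le r$ implies $a=b$ and $1\le j\le Qr/s_a$, because $\zeta_j\ge j/Q$. By (2), only $O(Q^2r)$ nodes have $s_a\le Qr$. Therefore
$$\mathbb P(0<X\le r)\lesssim\sum_{a:\ s_a\le Qr}\frac{s_a^2}{Q^3}\cdot\frac{Qr}{s_a}\lesssim Qr^3.$$

*Part (b).* We choose absolute constants in the following order: $\epsilon\le1/12$ small, then $B$ large, then $A\ge B$ large. We repeatedly use the fact that a sequence crossing an interval of length $l$, in steps of size at most $h\le l/2$, has $\gtrsim l/h$ terms in that interval.

*Case 1: $r<B/Q$.* Fix $j$ with $2B/Q\le\zeta_j\le3B/Q$, and take $b=a$, so that $X=s_a\zeta_j$. As $a$ runs from $1$ to $q$, this quantity increases from $O(BQ^{-2})$ to more than $3B/(2Q)>r+\eta$, in steps of size $O(BQ^{-2})$. For $A$ large, there are thus $\gtrsim Q^2\eta$ indices $a$ with $|X-r|<\eta$. Each has $X>r/2$, and hence $s_a\gtrsim Qr$. Their total probability is
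$$\gtrsim Q^2\eta\cdot(Qr)^2Q^{-3}=Qr^2\eta\ge Qr\eta^2.$$

*Case 2: $r\ge B/Q$.* We slide pairs of points along their meridians, keeping $b-a$ and $j$ fixed. Put
$$\rho=\epsilon\min(r,Q\eta),\qquad v_i=\sin\frac{\pi i}{2Q+1}\quad(0\le i\le Q).$$
Note that $Q\rho\ge\epsilon B$ is large.

First choose $i$ with $r-2\rho\le v_i\le r-\rho$. There are $\gtrsim Q\rho$ choices. Each satisfies $i<(2Q+1)/4$ and
$$z:=r^2-v_i^2\in[r\rho,4r\rho].$$

Next choose $j$ with $3z\le\zeta_j^2\le6z$. Since $6z\le12\epsilon\le1$ and $Q\sqrt z\ge Q\rho$, there are $\gtrsim Q\sqrt{r\rho}$ choices.

Finally let $a$ run from $Q/30$ to $Q/4$, with $b=a+i$. By (2) and (3), the product $s_as_{a+i}$ starts below $1/8$, ends above $2/5$, and moves in steps of size $O(1/Q)$. We require that
$$\left|s_as_{a+i}-\frac z{\zeta_j^2}\right|\le\frac{\eta}{48\rho}.\tag{10}$$
Here $z/\zeta_j^2\in[1/6,1/3]$, and the right-hand side lies between $(48\epsilon Q)^{-1}$ and $(48\epsilon B)^{-1}$. Hence (10) holds for $\gtrsim Q\eta/\rho$ indices $a$.

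Since $\zeta_j^2\le24r\rho$, condition (10) gives $|v_i^2+s_as_b\zeta_j^2-r^2|\le r\eta/2$. Thus $(v_i^2+s_as_b\zeta_j^2)^{1/2}$ is within $\eta/2$ of $r$. By (3),
$$\sin\frac{\theta_b-\theta_a}2=v_i+O(Q^{-2}).$$
It follows from (9) that $|X-r|\le\eta/2+O(Q^{-2})<\eta$, provided that $A$ is large.

The triples $(a,b,j)$ so obtained are distinct, and each has probability $\gtrsim Q^{-3}$. Their total probability is
$$\gtrsim Q^{-3}\cdot Q\rho\cdot Q\sqrt{r\rho}\cdot\frac{Q\eta}\rho=\eta\sqrt{r\rho}.$$
As $r\le1$ and $Q\eta\le1$, we have $\rho\ge\epsilon r(Q\eta)^2$, so this is $\gtrsim Qr\eta^2$. ∎
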